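# Computation of Nash equilibria on random knapsack games

Claude

*Autonomous unpublished manuscript*

**Abstract**

The knapsack problem with random coefficients is easy to solve. We ask whether this is also true of the knapsack game, the basic example of an integer programming game. We consider a fixed number of players, $n$ items, independent uniform coefficients, $b$-bit weights and budgets that are a small enough constant fraction of $n$. Every coefficient has at least a certain constant number of bits.

We show that computing a mixed Nash equilibrium of this game and balancing random numbers reduce to each other, for accuracies of up to $n^{1/7}$ bits. Consequently, for some constant $\gamma>0$, an exact equilibrium can be computed in polynomial time with high probability if $b\le\gamma\log^2 n$. If $b\ge\log^{3+\xi}n$ for a constant $\xi>0$, no polynomial-time algorithm finds even one strategy in the support of an equilibrium, assuming subexponential hardness of worst-case lattice problems. For $b\ge n^{\Omega(1)}$, polynomial hardness suffices. Nevertheless, for all $b\le n^{1/7}$, the payoffs and item probabilities of an exact equilibrium can be computed in polynomial time with high probability.

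**Keywords:** Integer programming games; Knapsack game; Nash equilibria; Average-case complexity.

## 1 Introduction

In an *integer programming game* (IPG), each player solves an integer program whose objective depends on the decisions of the others. Carvalho, Lodi and Pedroso [10] present the *knapsack game* as the simplest such game. They show that it always has a *Nash equilibrium* (NE) in which each player mixes at most $n+1$ strategies, and they discuss the worst-case complexity of finding equilibria of IPGs.

For a single player, the worst case is misleading: random knapsack problems are solvable in expected polynomial time [3]. We ask whether this survives competition. It does not, under standard cryptographic assumptions. In equilibrium, the opponents randomize in a way that forces each player to solve a subset-sum problem.

We make three contributions, all for the random model of Section 1.2, which has a fixed number of players, uniform coefficients and binding budgets.

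1. Equilibrium computation and random *number balancing* reduce to each other (Theorems 1 and 3). The reductions change the size polynomially, lose $O(\log n)$ bits of accuracy, and apply to accuracies of up to $n^{1/7}$ bits.
2. Exact equilibria are computable in polynomial time with high probability for weights of $\gamma\log^2n$ bits (Corollary 2). They are intractable for $\log^{3+\xi}n$ bits under a subexponential lattice assumption, and for $n^{\Omega(1)}$ bits under a polynomial one (Corollary 1). The same thresholds hold for $\log(1/\varepsilon)$ in the computation of $\varepsilon$-equilibria, when the weights have at least that many bits.
3. For weights of up to $n^{1/7}$ bits, the payoffs and item probabilities of an exact equilibrium are computable in polynomial time with high probability (Theorem 2). Thus, under the same assumptions, there is a range in which an equilibrium can be predicted exactly but cannot be played.

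Section 1.1 gives the definitions and Section 1.2 the model. Section 2 reviews earlier work and states the results we use. Section 3 contains the theorems and their proofs, and Section 4 lists open questions.

### 1.1 Definitions and notation

A knapsack game has $m$ players and $n$ items. Player $p$ solves

$$\max_{x^p\in X^p}\ \Pi^p(x)=\sum_{i=1}^n\Big(v_i^p+\sum_{k\ne p}c^p_{k,i}x_i^k\Big)x_i^p,\qquad X^p=\{x^p\in\{0,1\}^n:\ w^p\cdot x^p\le W\}.\tag{1}$$

We omit the indices $p$ and $i$ when they are clear, and write $w(J)=\sum_{i\in J}w_i$. Logarithms are to base 2.

A profile $\sigma$ of independent mixed strategies has *marginals* $\mu_i^p=\Pr(x_i^p=1)$. Player $p$'s expected payoff is $\pi^p\cdot\mu^p$, where $\pi_i^p=v_i^p+\sum_{k\ne p}c^p_{k,i}\mu_i^k$ is her *profit* from item $i$. The profile is an *$\varepsilon$-NE* if no player gains more than $\varepsilon$ by deviating, and a NE if this holds with $\varepsilon=0$.

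A pure strategy $x\in X^p$ is *$\varepsilon$-playable* if $\Pi^p(x,\sigma^{-p})\ge\Pi^p(\sigma)-\varepsilon$ for some $\varepsilon$-NE $\sigma$. Every strategy in the support of a NE is $0$-playable. The best strategy in a player's support in an $\varepsilon$-NE is $\varepsilon$-playable. So finding an $\varepsilon$-playable strategy is no harder than listing an $\varepsilon$-NE.

The *relaxed game* replaces $X^p$ by $Q^p=\{x\in[0,1]^n:w^p\cdot x\le W\}$. For a profit vector $\pi$ and a multiplier $\lambda\ge0$, put $r_i=\pi_i-\lambda w_i$. Define the *loss* $\ell(r,x)=r^+-rx$, where $r^+=\max(r,0)$. For $x\in[0,1]$, the loss is nonnegative, affine in $x$ and 1-Lipschitz in $r$. For every $x\in\mathbb R^n$,

$$\lambda W+\sum_i r_i^+-\pi\cdot x=\lambda(W-w\cdot x)+\sum_i\ell(r_i,x_i).\tag{2}$$

By linear programming duality, the minimum of $\lambda W+\sum_ir_i^+$ over $\lambda\ge0$ is $\max_{y\in Q}\pi\cdot y$. For an optimal multiplier, both sides of (2) therefore equal the *relaxed regret* $g(x)=\max_{y\in Q}\pi\cdot y-\pi\cdot x$.

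Our reference problem is the following.

> **Random Number Balancing**
>
> INSTANCE An integer $t\ge1$ and independent uniform reals $y_1,\dots,y_N\in(0,1]$, accessed through their binary digits.
>
> TASK Find a nonzero $z\in\{-1,0,1\}^N$ with $|y\cdot z|\le2^{-t}$.

An *$(N,t,\rho)$-balancer* is a procedure that solves this task with probability at least $\rho$. Regardless of running time, a $(2t+2,t,1)$-balancer exists: two of the $2^N$ subset sums differ by at most $N/(2^N-1)\le 2^{-t}$.

Algorithms may be randomized. Parameters that depend on $n$ are computable in time polynomial in $n$, and all claims are for large $n$. *With high probability* (w.h.p.) means with probability $1-2^{-n^{\Omega(1)}}$.

### 1.2 Examples

**A game that encodes a partition.** Let player 1 maximize $\sum_ix_i(y_i-\frac12)$ with budget $\frac12\sum_iw_i$. Let player 2 maximize $\sum_iy_i(\frac12-x_i)$ with a budget that never binds. Up to terms that a player does not control, this is the zero-sum game $\sum_i(x_i-\frac12)(y_i-\frac12)$.

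Suppose that the weights can be split into two equal halves. Then the value is 0, and every optimal strategy of player 1 has all marginals equal to $\frac12$. Her expected weight equals her budget, so every strategy in her support is a perfect partition. The coefficients here were chosen with care. We will see that random coefficients have the same effect.

**The random knapsack game.** Fix $m\ge2$ and let

$$\theta_m=\Pr\Big(v+\sum_{k=1}^{m-1}\min(c_k,0)>0\Big),$$

where $v,c_1,\dots,c_{m-1}$ are independent and uniform on $[-1,1]$. For example, $\theta_2=3/8$. Fix $0<\alpha<\theta_m/2$; this condition makes the budgets bind.

In the game $\mathrm{KG}(n,a,b)$, every budget is $W=\lfloor\alpha n\rfloor$, and all other coefficients are independent:

- $v_i^p$ and $c^p_{k,i}$ are uniform on the multiples of $2^{-a}$ in $(-1,1]$;
- $w_i^p$ is uniform on the multiples of $2^{-b}$ in $(0,1]$.

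Throughout, $a$ and $b$ are polynomially bounded in $n$ and are at least a constant $b_0$. Unless stated otherwise, constants depend only on $m$ and $\alpha$. Note that $|\pi_i^p|\le m$.

## 2 Literature review

IPGs were introduced by Köppe, Ryan and Queyranne [18]. The known complexity results concern the worst case. Finding a NE of a bounded IPG is PPAD-hard [10, 11], and deciding whether a knapsack game has a pure NE is $\Sigma_2^p$-complete [12]. The algorithms of [9, 11, 12] are tested on random knapsack games, without polynomial-time guarantees. The correspondence between mixed equilibria and equilibria of the convexified game is from [9]. We are not aware of an earlier average-case hardness result for the knapsack game.

For normal-form games, Bárány, Vempala and Vetta [2] find equilibria of random bimatrix games efficiently with high probability. Hardness is known for perturbations of specially constructed games [6] and for distributions built from cryptographic primitives [4]. In our model, every coefficient is an independent uniform number.

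For one player, Beier and Vöcking [3] solve the knapsack problem in expected polynomial time when the weights are arbitrary and the profits are independent and uniform. Filling the slack of a linear programming solution with items of small reduced profit is an idea of Lueker [19] and Dyer and Frieze [13]; see also [7]. We use it in Lemma 4, where it is the opponents who make the reduced profits small.

We also borrow the following techniques:

- planting a target in one random weight, as in [16];
- calling a balancing oracle on disjoint blocks, as in [15];
- writing a vector in the digits of a number, as in [20];
- rounding by the Shapley–Folkman argument [23];
- decomposing a fractional point with the ellipsoid method [8, 14].

Our hardness assumptions concern the worst-case *shortest independent vectors problem* (SIVP) in dimension $d$.

- **(A1)** No polynomial-time algorithm approximates SIVP within a polynomial factor.
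- **(A2)** For every constant $\xi\in(0,\frac12)$, no algorithm approximates SIVP within $2^{d^{1/2-\xi}}$ in time $2^{O(d^{1/2-\xi})}$.

We use three published results.

- **(F1)** Karmarkar and Karp [17]; see also [25]. For some constant $c>0$ and all large $N$, there is a polynomial-time $(N,\lfloor c\log^2N\rfloor,\frac12)$-balancer.
- **(F2)** Micciancio and Peikert [21], following [1, 22]. Let $N'$, $B$ and $q\ge Bd$ be polynomially bounded in $d$. Under (A1), no polynomial-time algorithm, given a uniform matrix in $\mathbb Z_q^{d\times N'}$, finds with inverse-polynomial probability a nonzero integer vector of Euclidean norm at most $B$ in its kernel modulo $q$.
- **(F3)** Vafa and Vaikuntanathan [24, Theorem 2]. Under (A2), for every constant $\xi>0$, no polynomial-time algorithm, given $M$ independent standard Gaussians $y_i$, finds with probability $1-o(1)$ a vector $z\in\{-1,1\}^M$ with $|y\cdot z|\le2^{-\log^{3+\xi}M}\sqrt M$.

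## 3 Computation of Nash equilibria

A constant fraction of the items of a random game behave like matching pennies, whatever the budgets do. Section 3.1 shows that players must randomize on these items, and that the items can be used to round fractional strategies. Section 3.2 derives the hardness results, and Section 3.3 the algorithms.

### 3.1 Structure of typical games

We first turn a balancer into a subset-sum algorithm that works for all central targets at once.

**Lemma 1** *Consider an $(N,t,\rho)$-balancer, an integer $S\ge N/\rho+t$, and $k=300S^5$. Let $y_1,\dots,y_M$, with $M\ge k$, be independent and uniform on $\{1,\dots,R\}$, where $R\le2^t$. With probability at least $1-17Se^{-S}$, every integer $T$ with*

$$kR\le T\le\sum_iy_i-kR$$

*is the sum of a subset of the $y_i$. Moreover, after at most $k$ calls to the balancer, such a subset can be found for any given $T$ in time polynomial in $M$.*

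*Proof.* Let $H$ be the largest power of two not exceeding $\max(1,\rho R/(8N))$, and fix an integer $s$ with $1\le s\le H$. We describe a trial that uses $N$ fresh numbers and, with probability at least $\rho/(16N^2)$, finds $z\in\{-1,0,1\}^N$ with $y\cdot z=s$.

If $R\le16N^2/\rho$, check whether the first number equals $s$. This succeeds with probability $1/R$.

Otherwise, $h=s+N+1$ satisfies $h\le\rho R/(4N)$. Choose $j\in\{1,\dots,N\}$ and $\tau\in\{s-N-1,\dots,s+N+1\}$ uniformly. Obtain $y'$ from $y$ by adding $\tau$ to $y_j$ modulo $R$. Call the balancer on the numbers $(y_i'-u_i)/R$, where the $u_i$ are independent and uniform on $[0,1)$. These numbers are independent and uniform on $(0,1]$, and $(y',u)$ is independent of $(j,\tau)$.

With probability at least $\rho-2Nh/R\ge\rho/2$, the balancer returns a valid $z$ and $h<y_i'\le R-h$ for all $i$. In this case, $|y'\cdot z|\le N+1$ and $y_j=y_j'-\tau$. Conditionally on $y'$ and $z$, with probability at least $1/(N(2N+3))\ge1/(5N^2)$ we have $z_j\ne0$ and $\tau=s+z_j(y'\cdot z)$. Then $y\cdot z=-z_js$, so $z$ or $-z$ is as required.

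We now seek signed combinations, with disjoint supports, of values $1,2,4,\dots,H/2$, together with $\lceil R/H\rceil$ combinations of value $H$. There are at most $t+16N/\rho+1\le17S$ of them. Give each one $16S^3$ trials. This uses at most $k$ numbers, and each combination is missed with probability at most $e^{-S}$.

Let $K$ be the set of indices that have a negative sign in one of the combinations, so $y(K)\le kR$. Adding a combination to the indicator vector of $K$ again gives a subset. Hence subsets of the first $k$ numbers realize every integer from $y(K)$ to $y(K)+R$.

Given $T$, subtract the remaining numbers one at a time from $T-y(K)$ until the result is at most $R$. The bounds on $T$ ensure that this happens and that the result is nonnegative. The combinations supply the rest. □

We next classify the items. Choose $\lambda_0\in(0,1)$ such that $\frac12\Pr(v+\sum_k\min(c_k,0)>\lambda_0)>\alpha$ for continuous uniform coefficients. Put $\Lambda=2m/\alpha$, and let $\eta$ be the largest power of $\frac12$ with $12m\eta\Lambda\le1$. On a given item, we say that player $p$

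- is *sure* if $v^p+\sum_{k\neq p}\min(c_k^p,0)>\lambda_0$;
- is *out* if $v^p\le-\frac12$ and $c_k^p\le0$ for all $k\neq p$;
- *follows* player $k$ if $v^p\le-\frac13$ and $v^p+c_k^p\ge\frac13$;
- *avoids* player $k$ if $v^p\ge\frac13$ and $v^p+c_k^p\le-\frac13$.

An item is a *duel* of $p$ and $k$ if $w^p,w^k\le\eta$, each of the two follows or avoids the other, and all other players are out. A duel is a *switch* if both follow or both avoid.

Let $p'$ be the cyclic successor of $p$. Let $I^p$ be the set of duels in which $p$ follows $p'$ and $p'$ avoids $p$. Put $L=256m(m+1)$, and split $I^p$, in the order of the indices, into $L+64$ *blocks* whose sizes differ by at most one. Finally, let $b^*=\lfloor n^{1/7}\rfloor$ and

$$\delta=0\ \text{ if }b\le b^*,\qquad\delta=(n+1)2^{-b^*}\ \text{ otherwise}.$$

**Lemma 2** *There are constants $\kappa>0$ and $b_0$ such that w.h.p. the following hold for each player $p$, with $w=w^p$.*

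- **(T1)** *The items on which $p$ is sure have total weight greater than $W$.*
- **(T2)** *Each of three classes has total weight at least $\kappa n$: the set $I^p$, the duels in which $p$ and $p'$ both follow, and those in which they both avoid.*
- **(T3)** *For each block $J$ of $I^p$ and each real $T\in[\frac1{64}w(J)-1,\ \frac{63}{64}w(J)+1]$, there is $K\subseteq J$ with $T\le w(K)<T+2^{-b}+\delta$.*

*Suppose also that we have a polynomial-time $(N,t,\rho)$-balancer with $b\le t$ and $N/\rho+t\le n^{1/7}$. Then w.h.p. the sets in (T3) can be found in polynomial time for all rational $T$.*

*Proof.* For continuous uniform coefficients, the expected contribution of an item to (T1) exceeds $\alpha$, and its expected contribution to each class in (T2) is positive. These expectations are the limits of those for the grids as $a,b\to\infty$. Hence (T1) and (T2) follow from Hoeffding's inequality if $b_0$ is large enough. We also require $2^{b_0}\ge1/\eta$.

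Condition on the set $I^p$. The weights $w_i^p$, $i\in I^p$, are then independent and uniform on the multiples of $2^{-b}$ in $(0,\eta]$. W.h.p., each block has $|J|=\Omega(n)$ and $w(J)=\Omega(n)$.

Let $b'=\min(b,b^*)$. The integers $y_i=\lceil2^{b'}w_i\rceil$ are uniform on $\{1,\dots,\eta2^{b'}\}$. Apply Lemma 1 with the $(2b^*+2,b^*,1)$-balancer and $S=\lfloor n^{1/6}\rfloor$. Since $k=o(n)$, the following targets are in its range.

- If $b\le b^*$, use the target $\lceil2^bT\rceil$. The subset has weight in $[T,T+2^{-b})$.
- Otherwise, use $\lceil2^{b^*}T\rceil+n$. Rounding changed each weight by less than $2^{-b^*}$, so the subset has weight in $[T,T+\delta)$.

For the last assertion, note that $b\le b^*$, and apply Lemma 1 with the given balancer. □

We call a game *typical* if it satisfies (T1)–(T3).

**Lemma 3** *In a typical game, let $\mu^p\in Q^p$ for every $p$, and consider the resulting profits. Every optimal multiplier lies in $(\lambda_0,\Lambda]$. If the relaxed regrets sum to at most $m(m+1)$, then, for each $p$, all but at most $L$ items $i\in I^p$ satisfy $\mu_i^p\in[\frac18,\frac78]$.*

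*Proof.* An optimal multiplier satisfies $\lambda W\le\max_Q\pi\cdot y\le mn$, so $\lambda\le\Lambda$. If $\lambda\le\lambda_0$, every item on which the player is sure has $r_i>0$. By (2), an optimal point of $Q$ contains all these items, contradicting (T1).

Fix an optimal multiplier $\lambda^k$ for each player $k$. Fix $i\in I^p$, and let $\ell^k$ be player $k$'s loss on this item. Write $x=\mu_i^p$ and $y=\mu_i^{p'}$, and let $o$ be the sum of the other players' marginals on the item. These players are out, so their reduced profits are at most $-\frac12$. Hence $o\le2\sum_{k\ne p,p'}\ell^k$.

Let $\hat r^p$ and $\hat r^{p'}$ be the reduced profits of $p$ and $p'$ with the other players' contributions deleted. Each differs from the true value by at most $o$. Since $\Lambda\eta\le\frac1{12}$, the affine function $\hat r^p$ of $y$ is at most $-\frac14$ at $0$ and at least $\frac14$ at $1$. The reverse holds for $\hat r^{p'}$ as a function of $x$. Therefore

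$$\hat r^p=A(y-y^*),\qquad\hat r^{p'}=-B(x-x^*),\qquad A,B\in[\tfrac12,1],\quad x^*,y^*\in[\tfrac14,\tfrac34].$$

With $s=x-x^*$ and $u=y-y^*$, the terms in $su$ cancel in the following sum:

$$\frac{\ell(\hat r^p,x)}A+\frac{\ell(\hat r^{p'},y)}B=(u^+-ux^*)+\big((-s)^++sy^*\big)\ge\frac{|u|+|s|}4.$$

It follows that $|s|\le8(\ell^p+\ell^{p'}+2o)\le32\sum_k\ell^k$. By (2), the sum of $|s|$ over $I^p$ is at most $32m(m+1)$. So at most $L$ items have $|s|>\frac18$. □

We call $\mu\in Q^p$ *deep* if $\mu_i\in[\frac1{32},\frac{31}{32}]$ for all but at most $L$ items of $I^p$.

**Lemma 4** *In a typical game, let $\mu\in Q^p$ be deep, with $w\cdot\mu\le W-2\delta$. For every $\pi\in\mathbb R^n$, there is $x\in X^p$ with $\pi\cdot x\ge\pi\cdot\mu$. In particular, $\mu\in\operatorname{conv}X^p$. For rational data, $x$ can be found in polynomial time with one application of (T3).*

*Proof.* Let $x^*$ maximize $\pi$ over $Q^p$, and let $\lambda$ be an optimal multiplier. We need $x\in X^p$ with $g(x)\le g(\mu)$.

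At least 64 blocks consist entirely of items with $\mu_i\in[\frac1{32},\frac{31}{32}]$. For these items, $\ell(r_i,\mu_i)\ge|r_i|/32$. By (2), one of these blocks, $J$, satisfies

$$\sum_{i\in J}|r_i|\le g(\mu)/2.\tag{3}$$

Put $u=(\mu+x^*)/2$. Then $g(u)=g(\mu)/2$ and $w\cdot u\le W-\delta$. Also, $u_i\in[\frac1{64},\frac{63}{64}]$ for $i\in J$.

We first round the coordinates outside $J$. Among the vectors with entries in $[0,1]$ that have the same weight as $u$ on these coordinates, take a vertex that minimizes the total loss. It has at most one fractional entry, which we move to the endpoint of smaller loss. This defines binary $x_i$ for $i\notin J$. Their total loss is at most that of $u$, and their weight differs from that of $u$ outside $J$ by at most 1.

Hence $T=w\cdot u-\sum_{i\notin J}w_ix_i$ lies in the range of (T3). Complete $x$ on $J$ with the corresponding set $K$. Then

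$$w\cdot u\le w\cdot x<W+2^{-b}.$$

Both $w\cdot x$ and $W$ are multiples of $2^{-b}$, so $x\in X^p$. The loss of $x$ on $J$ is at most $\sum_{i\in J}|r_i|$. Thus (2) and (3) give $g(x)\le g(u)+g(\mu)/2=g(\mu)$.

No linear function separates $\mu$ from $X^p$, so $\mu\in\operatorname{conv}X^p$. Every step other than (T3) is a linear program or a scan of the blocks. □

### 3.2 Complexity of computing a NE

The next lemma concerns every equilibrium, so an algorithm cannot escape it by choosing a convenient one.

**Lemma 5** *In a typical game, for $0\le\varepsilon\le1$, every $\varepsilon$-playable strategy $x$ satisfies*

$$0\le W-w\cdot x\le(3\varepsilon+4mn\delta)/\lambda_0.$$

*In particular, if $b\le n^{1/7}$, every strategy in the support of every NE has weight exactly $W$.*

*Proof.* Let $\mu$ be the marginals of an $\varepsilon$-NE that witnesses playability. An optimal vertex of $Q^k$ has at most one fractional entry, and dropping that entry costs at most $m$. Hence every player has relaxed regret at most $m+1$, and Lemma 3 applies.

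Let $p$ be the player who owns $x$. Let $x^*$ be optimal in $Q^p$ for her profits $\pi$, and put

$$z=(1-2\delta)(\mu^p+x^*)/2.$$

This point is deep, and $w\cdot z\le W-2\delta$. By Lemma 4, player $p$ has a pure strategy worth at least $\pi\cdot z$. Therefore

$$\pi\cdot\mu^p+\varepsilon\ge\pi\cdot z\ge\pi\cdot\mu^p+g(\mu^p)/2-2mn\delta.$$

Thus $g(\mu^p)\le2\varepsilon+4mn\delta$, and so $g(x)\le3\varepsilon+4mn\delta$. Finally, $g(x)\ge\lambda_0(W-w\cdot x)$ by (2) and Lemma 3. □

**Theorem 1** *Let $t$ be an integer with $\lceil3\log n\rceil<t\le\min(b,n^{1/7})$, and let $\rho\ge n^{-O(1)}$. Suppose that a polynomial-time algorithm finds a $2^{-t}$-playable strategy for player 1 in $\mathrm{KG}(n,a,b)$ with probability at least $\rho$. Then there is a polynomial-time $(2n,\ t-\lceil3\log n\rceil,\ \rho^2/4)$-balancer.*

*Proof.* Split the input into $y,y'\in(0,1]^n$. Round $y$ up to multiples of $2^{-b}$ and use the result as player 1's weights. Draw all other coefficients at random. The game is distributed as $\mathrm{KG}(n,a,b)$.

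With probability at least $\rho/2$, the game is typical and the algorithm returns a $2^{-t}$-playable $x$. Rounding changed its weight by at most $n2^{-t}$, and $\delta\le(n+1)2^{-t}$. Lemma 5 therefore gives

$$W-n^32^{-t}\le y\cdot x\le W.$$

In particular, $x\ne0$. Obtain $x'$ from $y'$ independently in the same way, and return $z=(x,-x')$. □

**Corollary 1** *Fix constants $\beta,\xi>0$. In each of the following cases, no polynomial-time algorithm finds an $\varepsilon$-playable strategy for player 1 in $\mathrm{KG}(n,a,b)$ with inverse-polynomial probability.*

1. *Assumption (A1) holds, $b\ge n^\beta$ and $0\le\varepsilon\le2^{-n^\beta}$.*
2. *Assumption (A2) holds, $b\ge\log^{3+\xi}n$ and $0\le\varepsilon\le2^{-\log^{3+\xi}n}$.*

*Proof.* Suppose that such an algorithm exists.

*(Case 1).* We may assume that $\beta\le\frac17$. Given $d$, put $n=\lceil d^{2/\beta}\rceil$ and $N=2n$. Let $q$ be the least power of two with $q\ge N^3$. Theorem 1, with $t=\lfloor n^\beta\rfloor$, gives a polynomial-time balancer for $N$ numbers. Its success probability is inverse-polynomial, and its accuracy is at least $d^2/2\ge d\log q$ bits.

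Take a uniform matrix $[A'\mid C]\in\mathbb Z_q^{d\times(N+d)}$. The square matrix $C$ is invertible modulo $q$ exactly when it is invertible modulo 2, which has probability greater than $\frac14$. In that case, $A=C^{-1}A'$ is uniform. Represent its entries in $\{0,\dots,q-1\}$ and set

$$y_i=\sum_{j=1}^dA_{ji}q^{-j}+q^{-d}u_i,$$

with $u_i$ independent and uniform on $(0,1]$. The $y_i$ are independent and uniform on $(0,1]$. With inverse-polynomial probability, the balancer returns $z\ne0$ with $|y\cdot z|\le q^{-d}$.

For each $j$, the number $q^jy_i$ is a multiple of $q$ plus $A_{ji}+\phi_{ji}$, where $\phi_{ji}\in(0,1]$. Put $e_j=\sum_i\phi_{ji}z_i-q^j(y\cdot z)$. Then $(Az)_j+e_j$ is a multiple of $q$. Thus $e_j$ is an integer, and $|e_j|\le N+1$.

The nonzero vector $(z,e)$ lies in the kernel of $[A'\mid C]$ modulo $q$ and has norm at most $N^2$. Since $q\ge N^2d$, this contradicts (F2).

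*(Case 2).* Given $M$ standard Gaussians $y_i$, put $n=\lfloor M^c\rfloor$ for a small constant $c>0$. Theorem 1 gives a polynomial-time $(N,t,\rho)$-balancer with $t=\Theta(\log^{3+\xi}M)$. If $c$ is small enough, $N/\rho+t\le S:=\lfloor M^{1/6}\rfloor$.

Keep each index with $|y_i|\le1$ independently with probability $e^{(y_i^2-1)/2}$. Given the set $J$ of kept indices, the numbers $|y_i|$, $i\in J$, are independent and uniform on $(0,1]$. Sign the other numbers greedily, so that their signed sum $D$ satisfies $|D|\le1+\max_i|y_i|$. With probability $1-o(1)$, we have $|D|\le\log M$ and $\sum_{i\in J}|y_i|=\Omega(M)$.

Put $R=2^t$ and $\tilde y_i=\lceil R|y_i|\rceil$ for $i\in J$. By Lemma 1, with probability $1-o(1)$ we find $K\subseteq J$ such that $\tilde y(K)$ is within 1 of $(\tilde y(J)-RD)/2$. Sign the numbers in $J$ so that those in $K$ contribute positively and the rest negatively.

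The total signed sum has absolute value $O(M2^{-t})$, which is less than $2^{-\log^{3+\xi/2}M}$. This contradicts (F3). □

Corollary 1 allows $a$ to be constant. In that case, dynamic programming over the profits finds a best response to *every* pure profile in polynomial time. The difficulty is created by the opponents' mixing.

### 3.3 Conditions for computing a NE in polynomial time

We first compute the marginals of an equilibrium. This step needs no balancer.

**Theorem 2** *There is a deterministic polynomial-time algorithm that w.h.p. finds an exact pure equilibrium $\mu$ of the relaxed game of $\mathrm{KG}(n,a,b)$. If $b\le n^{1/7}$, then w.h.p. $\mu$ and the payoffs $\pi^p\cdot\mu^p$ are the marginals and payoffs of an exact NE of $\mathrm{KG}(n,a,b)$.*

*Proof.* Fix multipliers $\nu\in[\lambda_0,\Lambda]^m$. Call $e\in[0,1]^m$ an *item equilibrium* of a given item if

$$\ell\Big(v^p-\nu_pw^p+\sum_{k\ne p}c_k^pe^k,\ e^p\Big)=0\quad\text{for all }p.$$

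By (2), a profile is an equilibrium of the relaxed game if every item is at an item equilibrium for the same $\nu$ and every player's weight equals $W$.

Item equilibria are the mixed equilibria of an $m$-player game with two actions, so they exist. They form a union of at most $3^m$ polytopes. Let $E$ be the lexicographically least one, which can be computed by linear programming. It is a semialgebraic function of the numbers $v^p-\nu_pw^p$ and $c_k^p$. Hence it is continuous outside a closed set of measure zero [5].

Two kinds of items allow adjustments.

- A switch has two fixed pure item equilibria, valid for all $\nu$. The two duelists play $(0,0)$ or $(1,1)$ if they follow, and $(1,0)$ or $(0,1)$ if they avoid. All other players play 0.
- A *pivot* for $p$ is an item on which all other players are out, $w^p\in[m\eta,2m\eta]$ and $v^p/w^p\in[\lambda_0,\Lambda]$. If $\nu_p=v^p/w^p$, then any $e^p\in[0,1]$, with all other entries 0, is an item equilibrium.

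Pivots are not switches, and no item is a pivot for two players. The *default* $d(\nu)$ of a switch is the midpoint of its two pure item equilibria. The default of any other item is $E$.

*(Algorithm).* For each choice of one pivot per player, do the following.

1. Set $\nu_p=v^p/w^p$ using $p$'s chosen pivot, and let $p$ play $\frac12$ on it. Put all other items at their defaults.
2. By linear programming, try to move each switch along the segment between its two pure item equilibria so that all $m$ weights equal $W$. If this is impossible, go to the next choice.
3. Take a vertex solution. At most $m$ switches are not at an endpoint. Move each to its nearest endpoint, which changes each player's weight by at most $m\eta/2$.
4. Restore each player's weight to $W$ by changing her probability on her pivot by at most $\frac12$. Output the profile.

There are at most $n^m$ choices, and any output is an equilibrium of the relaxed game. It remains to show that step 2 succeeds for some choice.

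*(Range of step 2).* Let $\Delta_i\in\mathbb R^m$ be the difference between the weight vectors of the two pure item equilibria of switch $i$. Step 2 can add any vector of

$$Z=\Big\{\sum_is_i\Delta_i:\ |s_i|\le\tfrac12\Big\}$$

to the players' weights. Given $y\in\mathbb R^m$, choose $p$ with $|y_p|$ largest. If $y_py_{p'}\ge0$, consider the duels in which $p$ and $p'$ both follow. Otherwise, consider those in which both avoid. For these items, $|y\cdot\Delta_i|\ge|y_p|w_i^p$. By (T2),

$$\max_{z\in Z}y\cdot z=\frac12\sum_i|y\cdot\Delta_i|\ge\frac{\kappa n}{2m}\|y\|_1.$$

Hence $Z$ contains the cube $[-\frac{\kappa n}{2m},\frac{\kappa n}{2m}]^m$.

*(Choice of pivots).* Let $f^p_{a,b}(\nu)=\mathbb E[w^pd^p(\nu)]$ for a random item. Let $f^p(\nu)$ be the same expectation for continuous uniform coefficients. Couple the distributions by rounding up.

For fixed $\nu$, almost every continuous item avoids both the boundaries of the switch classes and the discontinuities of $E$. By dominated convergence, $f$ is continuous, and $f_{a,b}(\nu')\to f(\nu)$ as $a,b\to\infty$ and $\nu'\to\nu$.

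If $\nu_p=\lambda_0$, then $d^p=1$ whenever $p$ is sure, so $f^p(\nu)>\alpha$. If $\nu_p=\Lambda$, then $d^p>0$ implies $w^p\le m/\Lambda$, so $f^p(\nu)\le\alpha/2$. By the Poincaré–Miranda theorem, some $\nu^*$ in the interior of $[\lambda_0,\Lambda]^m$ has $f^p(\nu^*)=\alpha$ for all $p$.

Enlarging $b_0$, we can therefore choose a constant $h>0$ such that the $h$-neighborhood of $\nu^*$ lies in this box and

$$|f^p_{a,b}(\nu)-\alpha|\le\frac\kappa{8m}\qquad\text{whenever }\|\nu-\nu^*\|_\infty\le h\text{ and }a,b\ge b_0.$$

A continuous item is a pivot for $p$ with $|v^p/w^p-\nu_p^*|<h$ with positive probability; here we use $2m\eta\Lambda\le\frac16$. After a last enlargement of $b_0$, this probability is bounded below by a positive constant on the grids too. So w.h.p. every player has such a pivot.

Fix $m$ indices, and condition on their items being such pivots. This determines $\nu$, and the other items remain independent. By Hoeffding's inequality, except with probability $e^{-\Omega(n)}$, every player's weight after step 1 is within $\frac{\kappa n}{4m}+O(1)$ of $W$. A union bound covers all $n^m$ tuples of indices. Since this discrepancy lies in $Z$, step 2 succeeds w.h.p.

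*(Back to the integer game).* Suppose that $b\le n^{1/7}$, so $\delta=0$. All relaxed regrets of $\mu$ are zero, so each $\mu^p$ is deep by Lemma 3. By Lemma 4, it is the mean of a distribution $\sigma^p$ on $X^p$. No point of $Q^p\supseteq X^p$ improves on $\mu^p$, so $\sigma$ is a NE. □

A balancer is exactly what is needed to pass from these marginals to strategies. This gives the converse of Theorem 1.

**Theorem 3** *Suppose that we have a polynomial-time $(N,t,\rho)$-balancer with $t\ge b_0$ and $N/\rho+t\le n^{1/7}$. Then a polynomial-time algorithm w.h.p. finds*

1. *an exact NE of $\mathrm{KG}(n,a,b)$, if $b\le t$;*
2. *a $\Lambda n2^{-t}$-NE of $\mathrm{KG}(n,a,b)$, if $b>t$.*

*In both cases, each player mixes at most $n+1$ strategies.*

*Proof.* Let $b\le t$, and compute $\mu$ by Theorem 2. For each player, consider the system

$$\pi\cdot(\mu^p-x)\ge1\quad\text{for all }x\in X^p$$

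in the unknown $\pi\in\mathbb R^n$. By Lemmas 2 and 4, w.h.p. we can find a violated inequality for every rational $\pi$ in polynomial time.

The ellipsoid method therefore produces, in polynomial time, a subset $X'\subseteq X^p$ whose inequalities are already infeasible [14, Chapter 6]. By Farkas' lemma, $\mu^p\in\operatorname{conv}X'$. A basic solution of the corresponding linear system expresses $\mu^p$ using at most $n+1$ strategies. As in Theorem 2, the resulting profile is a NE.

Now let $b>t$. Round all weights up to multiples of $2^{-t}$. The new game is distributed as $\mathrm{KG}(n,a,t)$, and its strategies are feasible in the original game. Compute a NE of the new game as above. Its relaxed regrets in that game are zero.

A strategy of the original game has rounded weight at most $W+n2^{-t}$. By (2) and the bound $\lambda\le\Lambda$, deviating to it gains at most $\Lambda n2^{-t}$. □

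**Corollary 2** *There is a constant $\gamma>0$ such that a polynomial-time algorithm w.h.p. finds an exact NE of $\mathrm{KG}(n,a,b)$ if $b\le\gamma\log^2n$, and a $2^{-\gamma\log^2n}$-NE for every $b$.*

*Proof.* Apply Theorem 3 to the balancer of (F1), with $N=\lfloor n^{1/7}/4\rfloor$, $\rho=\frac12$ and $t=\Theta(\log^2n)$. □

## 4 Conclusions and further directions

With a fixed number of players, uniform coefficients and binding budgets, the average-case complexity of the knapsack game is governed by number balancing. The equilibria with small support guaranteed by [10] can be found in polynomial time for weights of up to $\gamma\log^2n$ bits. Under (A2), this fails from $\log^{3+\xi}n$ bits on. Yet the payoffs and marginals of an equilibrium remain easy to compute up to $n^{1/7}$ bits. The hard step is to produce a single packing that is consistent with them.

We have not closed the gap between $\log^2n$ and $\log^3n$ bits. By Theorems 1 and 3, closing it amounts to closing the corresponding gap for number balancing, which is raised in [24]. Our results are asymptotic, and we have not optimized the constants or the exponent $1/7$.

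Three questions remain open. The first is the complexity when the number of players grows with $n$. The second is whether the hardness persists when all interaction coefficients have the same sign, so that no item behaves like matching pennies. The third is whether other IPGs have equilibria whose marginals are easy to compute while their strategies are not.
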